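# A Note on Mixing Best Response and Evolutionary Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a symmetric game with a fully mixed evolutionarily stable strategy (ESS), the replicator, best response and perturbed best response dynamics each converge from every interior state. We show that their mixtures need not. With five or more strategies, for any positive weights, any admissible perturbation and any noise level, including zero, there is an open set of such games in which the mixture of replicator and best response dynamics cycles forever from an open set of initial states. The replicator dynamic may be replaced by any positive definite adaptive dynamic generated by an admissible perturbation. For the replicator dynamic and positive noise, cycles are impossible with three strategies and occur for some perturbations with four. Finally, in a nearly zero sum Rock-Scissors-Paper game with many strategies, a small weight on accurate best responses holds a concentrated population almost as far from the ESS as is possible.

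*JEL Classification Numbers:* C72, C73, D83.

*Key Words:* learning; evolution; hybrid dynamics; evolutionary stability; cycles.

## 1. INTRODUCTION

This article asks whether learning rules that agree with one another can safely be combined. Hopkins (1999) compares the best response (*BR*) dynamic, its perturbed version ($\overline{BR}$), and the positive definite adaptive (*PDA*) dynamics, which include the replicator dynamic. He finds that a fully mixed ESS is stable under all three. One might conclude that it does not matter whether agents imitate or optimize. But people presumably do some of each, and the population then follows a weighted sum of the dynamics. We show that the sum can cycle although each term converges.

Later work has strengthened the agreement between the separate models. In negative definite games, convergence is global for the *BR* and $\overline{BR}$ dynamics (Hofbauer, 2000; Hofbauer and Sandholm, 2009), and holds from all interior states for *PDA* dynamics derived from a Hessian (Hofbauer and Sigmund, 1990; Mertikopoulos and Sandholm, 2018). The replicator and *BR* dynamics are also closely related when they do not converge (Hofbauer *et al.*, 2009; Biggar and Papadimitriou, 2026).

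Less is known about mixtures. Sandholm (2005) adds other rules to imitation in order to remove rest points that are not Nash equilibria. The methods of Fox and Shamma (2013) and Zusai (2018) give convergence for broad families of rules, but these families omit the replicator dynamic, which lacks the required passivity property (Park *et al.*, 2018). Martins *et al.* (2024) accommodate mixtures involving imitation, but their condition on a static game is that it have a potential. To our knowledge, it has not been determined whether a mixture of imitation and best response must converge in a negative definite game.

The answer is negative, and the reason is that the two dynamics converge in different ways. One reduces the distance of the strategy frequencies from equilibrium, and the other reduces differences in payoffs. These two measures weight fast and slow oscillations differently. If one rule turns a slow oscillation into a fast one and the other turns it back, both measures can rise. Proposition 2, our main result, shows that with five or more strategies this can be arranged for every admissible Hessian dynamic and every admissible smoothing of best responses. Proposition 4 gives an explicit game in which the effect is large. There is a precedent in genetics, where selection and mutation together can generate cycles (Hofbauer, 1985).

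## 2. BEST RESPONSE AND POSITIVE DEFINITE DYNAMICS

A single population plays a symmetric game with $n\times n$ payoff matrix $A$. Its state $x$ lies in the simplex $S_n$, which has vertices $e_1,\dots,e_n$ and tangent space $\mathbb R^n_0=\{\xi:\sum\xi_i=0\}$. The game is *negative definite* if $\xi\cdot A\xi<0$ for all nonzero $\xi\in\mathbb R^n_0$. A fully mixed equilibrium $q$ is an ESS exactly when this holds, and it is then the only symmetric equilibrium.

Call a continuous function $v:S_n\to\mathbb R$ *admissible* if it is smooth in the interior, its Hessian $v''$ is negative definite on $\mathbb R^n_0$, and $|\nabla v|\to\infty$ at the boundary. For $\gamma\ge0$ put

$$B_\gamma(u)=\arg\max_{b\in S_n}\,[\,b\cdot u+\gamma v(b)\,].$$

Then $\dot x\in B_\gamma(Ax)-x$ is the *BR* dynamic if $\gamma=0$ and the $\overline{BR}$ dynamic if $\gamma>0$. In the latter case $B_\gamma$ is a smooth function with derivative $Q_B/\gamma$, where $Q_B=(-v'')^{-1}$ is evaluated at $B_\gamma(u)$ (Hopkins, 1999, Lemma 2). In either case,

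$$b\cdot u\ge\max_iu_i-\eta\quad\text{for }b\in B_\gamma(u),\qquad \eta=\gamma(\max v-\min v).\tag{1}$$

In a negative definite game each of these dynamics has a globally attracting rest point (Hofbauer and Sandholm, 2009).

A *PDA* dynamic is $\dot x=Q(x)Ax$. On the interior of $S_n$, the operator $Q$ is continuously differentiable, symmetric, positive definite on $\mathbb R^n_0$, and maps into $\mathbb R^n_0$. We write $G(x)$ for its inverse on $\mathbb R^n_0$.

We say that $Q$ is *generated* by an admissible function $w$ if $G=-w''$. These are precisely the operators $Q_B$ above. The entropy $-\sum x_i\log x_i$ generates the replicator dynamic. Under any generated dynamic, a fully mixed ESS $q$ attracts the whole interior. This is because the function $w(x)+\nabla w(x)\cdot(q-x)$ tends to infinity at the boundary and has time derivative $(x-q)\cdot A(x-q)$.

## 3. HYBRID DYNAMICS

Suppose that agents revise their strategies sometimes by one rule and sometimes by the other. Up to the unit of time, every mixture with positive weights has the form

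$$\dot x=Q(x)Ax+\alpha(b-x),\qquad b\in B_\gamma(Ax),\qquad\alpha>0.\tag{2}$$

Solutions are absolutely continuous and satisfy (2) almost everywhere. We first record what survives mixing.

**PROPOSITION 1.** *Let $q$ be a fully mixed ESS and let $\gamma=0$.*

*(i) For every PDA operator, $q$ is locally asymptotically stable under (2).*

*(ii) If $Q$ is constant, every solution that remains in $S_n$ converges to $q$.*

*(iii) For the replicator operator, every solution converges to $q$ if $2\alpha>\max_{i,j,k}(a_{ik}-a_{jk})$.*

*Proof.* Write $u=Ax$ and $U=u\cdot Qu$. Let $V=\max_iu_i-x\cdot u$, which is Hofbauer's Liapunov function, and let $W=\alpha V+U/2$. Almost everywhere $\dot V=(b-x)\cdot A\dot x-\dot x\cdot u$. Since $\dot x\cdot u=U+\alpha V$,

$$\dot W=\dot x\cdot A\dot x-\alpha(U+\alpha V)+\tfrac12u\cdot\dot Qu.$$

This gives (ii). Near $q$ the last term is $O(|x-q|^2)$, while $V$ is at least a positive multiple of $|x-q|$. This gives (i).

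For the replicator operator, put $\hat u_i=u_i-x\cdot u$. Then

$$u\cdot\dot Qu=\sum x_i\hat u_i^3+\alpha(V^2-U)\le V(U+\alpha V).$$

As $V\le\max(a_{ik}-a_{jk})$, (iii) follows. ■

Any failure with exact best responses must therefore come from the way $Q$ varies with the state. The relevant kind of variation is the following.

**DEFINITION.** A *PDA* operator is *essentially nonlinear* at an interior point $q$ if the cubic form $\xi\cdot(\partial_\xi G(q))\xi$ on $\mathbb R^n_0$ is not divisible by the quadratic form $\xi\cdot G(q)\xi$.

**LEMMA 1.** *If $n\ge3$, an operator generated by an admissible $w$ is essentially nonlinear at some point.*

*Proof.* We use the Pick–Berwald theorem in the following form (Nomizu and Pinkall, 1988). Suppose a smooth function on a connected open set of dimension at least two has definite Hessian, and its third differential is everywhere divisible by its second. Then its graph lies in a quadric.

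If the lemma failed, we would thus have $kw^2+2\ell w=p$, with $k$ constant, $\ell$ affine and $p$ of degree at most two, not all zero. Differentiation shows that $(kw+\ell)\nabla w$ is bounded, so $kw+\ell$ vanishes on the boundary of $S_n$. Its square $kp+\ell^2$ is a polynomial of degree at most two that vanishes on $n\ge3$ hyperplanes. Hence $kw+\ell\equiv0$. Since $w$ is not affine, $k$, $\ell$ and $p$ all vanish, a contradiction. ■

## 4. RESULTS

**PROPOSITION 2.** *Fix $n\ge5$, $\alpha>0$, $\gamma\ge0$ and an admissible $v$.*

*(i) If a PDA operator is essentially nonlinear at $q$, there is a game with ESS $q$ in which (2) has a nonconstant periodic solution.*

*(ii) If $Q$ is generated by an admissible function, there is a nonempty open set of games with a fully mixed ESS in which (2) has such a solution. In each of them there is a nonempty open set of initial states from which every solution remains forever in a compact subset of the interior containing no rest point.*

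The function generating $Q$ may be $v$ itself. The proof applies the classical method of averaging at a 1:2 resonance (Sanders *et al.*, 2007). We begin by computing the averages.

Fix an interior point $q$, and give $\mathbb R^n_0$ the inner product $\langle\xi,\xi'\rangle=\xi\cdot G(q)\xi'$, with norm $|\cdot|$. Define a trilinear form $T$ and a bilinear map $N$ by

$$T(\xi;\xi',\xi'')=\xi'\cdot(\partial_\xi G(q))\xi''=-\langle N(\xi,\xi'),\xi''\rangle.$$

Then

$$Q(q+\xi)G(q)\xi'=\xi'+N(\xi,\xi')+o(|\xi|)|\xi'|.\tag{3}$$

Let $C$ be the symmetrization of $T$. For a generated operator, $T=C$.

A *frame* is an orthonormal list $f_1,\dots,f_4$ in $\mathbb R^n_0$. It gives coordinates $z=(z_1,z_2,z_0)$, where

$$z_1=\langle z,f_1\rangle+i\langle z,f_2\rangle,\qquad z_2=\langle z,f_3\rangle+i\langle z,f_4\rangle,$$

and $z_0$ is the component orthogonal to the frame. The frame is *regular* if the vectors $e_j-q$ have distinct $z_1$ coordinates. Put

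$$Kz=(iz_1,\,2iz_2,\,-z_0).$$

We identify $\{z_0=0\}$ with $\mathbb C^2$. The *average* of a vector field $Y$ at $z\in\mathbb C^2$ is the $\mathbb C^2$ component of $\frac1{2\pi}\int_0^{2\pi}e^{-tK}Y(e^{tK}z)\,dt$.

The average of $N(z,Kz)$ is quadratic and commutes with $e^{tK}$. It therefore equals

$$(a\bar z_1z_2,\ cz_1^2)$$

for complex numbers $a,c$ that depend continuously on the frame.

If $T=C$, then along $z(t)=e^{tK}z$ the quantity $\langle N(z,\dot z),z\rangle$ equals $-\frac13\frac d{dt}C(z,z,z)$ and has mean zero. Hence

$$a=-\bar c\quad\text{for a generated operator.}\tag{4}$$

In general, $\langle N(z,\dot z),-\ddot z\rangle=T(z;\dot z,\ddot z)$, and integration by parts gives

$$\operatorname{Re}\big[(a+4\bar c)\bar z_1^2z_2\big]=-\frac1{4\pi}\int_0^{2\pi}C(\dot z,\dot z,\dot z)\,dt.\tag{5}$$

Turning to best responses, let $\beta(u)$ be the vector $e_j-q$ that maximizes $\langle e_j-q,u\rangle$. Suppose the frame is regular and $z_1\ne0$. For $j\ne k$, the trigonometric polynomial $\langle e_j-e_k,Ke^{tK}z\rangle$ has a nonzero first harmonic, so ties occur only finitely often in a period. By dominated convergence, the average $g=(g_1,g_2)$ of $\beta(Kz)$ is continuous on $\{z_1\ne0\}$. It is also homogeneous of degree zero.

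The periodic function $\max_j\langle e_j-q,Ke^{tK}z\rangle$ has derivative $\langle\beta,K^2e^{tK}z\rangle$, which must have mean zero. Thus

$$\operatorname{Re}(\bar g_1z_1)+4\operatorname{Re}(\bar g_2z_2)=0.\tag{6}$$

Equations (4) and (6) express the conflict described in the introduction. On average, the evolutionary term conserves $|z_1|^2+|z_2|^2$, whereas the best response term conserves $|z_1|^2+4|z_2|^2$. To measure their interaction, define for a regular frame

$$\kappa=g_2(1,0),\qquad\Delta=\operatorname{Im}\big[\kappa(a+4\bar c)\big].$$

**LEMMA 2.** *If $n\ge5$ and $Q$ is essentially nonlinear at $q$, some regular frame has $\Delta\ne0$.*

*Proof.* Suppose that $\Delta=0$ for every regular frame. We use the fact that $\kappa$ is discontinuous at certain irregular frames, while $a$ and $c$ are continuous. Fix $d=e_j-e_k$ with $j\neq k$, and let $H=d^\perp$, of dimension $m=n-2\ge3$.

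*Step 1.* Consider orthonormal pairs $f_1,f_2\in H$ with the following two properties.

- The vertices have distinct $z_1$ coordinates, apart from $j$ and $k$.
- The set $I$ of angles $t$ at which $j$ and $k$ are the only maximizers of $\langle e_l-q,(ie^{it},0,0)\rangle$ is nonempty.

Such pairs form an open set. This set is nonempty: the first property is generic, and the second holds when $f_2$ represents a positive multiple of the functional $\xi_j+\xi_k$. The set $I$ is an open arc of length at most $\pi$.

Complete such a pair to a frame in which the $z_2$ coordinate $d_2$ of $d$ is nonzero. Given $\phi\in I$, rotate the frame slightly in the plane of $d$ and $f_1\cos\phi+f_2\sin\phi$, so that the $z_1$ coordinate of $d$ becomes a small positive multiple of $e^{i\phi}$. The new frame is regular. On $I$, the tie is now broken in favor of $j$ for $t<\phi$ and in favor of $k$ for $t>\phi$. As the rotation shrinks, $\kappa$ therefore tends to

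$$\kappa(\phi)=\kappa_0+\frac{d_2}{2\pi}\int_{\inf I}^{\phi}e^{-2it}\,dt,$$

where $\kappa_0$ does not depend on $\phi$. Hence $\operatorname{Im}[\kappa(\phi)(a+4\bar c)]=0$ throughout $I$. Differentiating in $\phi$ shows that $a+4\bar c=0$ for the unrotated frame.

Now take $\dot z=(e^{it},e^{2it})$ in (5). We obtain

$$C(f_1,f_1,f_3)-C(f_2,f_2,f_3)+2C(f_1,f_2,f_4)=0.$$

The same holds with $-f_4$ in place of $f_4$, and the restriction $d_2\ne0$ can be dropped by continuity. Thus

$$C(f_1,f_1,f)=C(f_2,f_2,f)\quad\text{for all }f\perp f_1,f_2.\tag{7}$$

This is an analytic condition on the pair, and the manifold of orthonormal pairs in $H$ is connected because $m\ge3$. So (7) holds for every orthonormal pair in $H$. Consequently, for each $f$, the form $C(\cdot,\cdot,f)$ is a multiple of the inner product on $H\cap f^\perp$.

*Step 2.* Cubics $|\xi|^2\ell(\xi)$, with $\ell$ linear, also satisfy (7). Subtract one from $C$ to obtain a form $\tilde C$ whose restriction to $H$ is trace free. For orthonormal $e,f\in H$ we then have

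$$\tilde C(e,e,f)=-\tilde C(f,f,f)/(m-1).$$

Let $\psi(t)$ be the value of the cubic $\tilde C$ at $f\cos t+e\sin t$. The last identity gives

$$\psi''=-\Big(3+\frac6{m-1}\Big)\psi.$$

But $\psi$ contains only the frequencies 1 and 3, and the factor in parentheses is neither 1 nor 9. Hence $\tilde C$ vanishes on $H$.

*Step 3.* The form $C(\cdot,\cdot,d)$ is also a multiple of the inner product on $H$. Expanding in powers of $\langle\xi,d\rangle$, we conclude that

$$C(\xi,\xi,\xi)\equiv\langle\xi,d\rangle^2\ell_d(\xi)\pmod{|\xi|^2}$$

for some linear $\ell_d$. Applying this to two nonparallel edges $d,d'$ gives

$$\langle\xi,d\rangle^2\ell_d(\xi)-\langle\xi,d'\rangle^2\ell_{d'}(\xi)=|\xi|^2\ell(\xi)$$

with $\ell$ linear. At a nonzero point orthogonal to $d$ and $d'$, the left side vanishes together with its gradient. This forces $\ell=0$, and unique factorization then gives $\ell_d=0$. So the cubic is divisible by $|\xi|^2$, contrary to hypothesis. ■

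*Proof of Proposition 2.* In case (ii), choose $q$ by Lemma 1. In both cases, choose a frame by Lemma 2.

*Step 1: the game.* Let $Dz=(\mu_1z_1,\mu_2z_2,0)$, where $\mu_1,\mu_2$ have negative real parts and will be chosen below. For $\varepsilon>0$ define $A$ by

$$Aq=0,\qquad A\xi=\alpha\varepsilon^{-2}G(q)(K+\varepsilon D)\xi\quad(\xi\in\mathbb R^n_0).$$

This game is negative definite, with ESS $q$. Put $x=q+\varepsilon z$ and $\tau=\alpha\varepsilon^{-2}t$. By (3), for bounded $z$ the dynamic (2) becomes

$$\frac{dz}{d\tau}=Kz+\varepsilon\big[Dz+N(z,Kz)+b-q\big]+o(\varepsilon).\tag{8}$$

By (1), $b$ maximizes $\langle b-q,Kz\rangle$ to within $O(\varepsilon)$. These estimates are uniform over bounded noise levels. They are unaffected if $A$ is changed by a matrix of norm less than $\varepsilon$, which will give the open set of games.

*Step 2: one revolution.* Start at $z_1=r>0$, with $(r,z_2)$ in a fixed compact subset of $(0,\infty)\times\mathbb C$ and $|z_0|\le\sqrt\varepsilon$. Along any sequence of solutions with $\varepsilon\to0$ and convergent initial points, $z(\tau)$ tends to $e^{\tau K}(r,z_2,0)$ on $[0,2\pi]$. Except at the finitely many ties, $b-q$ tends to the corresponding value of $\beta$. Variation of constants and dominated convergence therefore give, uniformly over all solutions,

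$$(z_1,z_2)(2\pi)=(r,z_2)+2\pi\varepsilon(F_1,F_2)+o(\varepsilon),$$

where

$$F_1=\mu_1r+arz_2+g_1(r,z_2),\qquad F_2=\mu_2z_2+cr^2+g_2(r,z_2).$$

The argument of $z_1$ increases at rate $1+O(\varepsilon)$. It completes a revolution at time $2\pi-2\pi\varepsilon\operatorname{Im}F_1/r+o(\varepsilon)$. At that moment $|z_0|<\sqrt\varepsilon$ again. Writing $s=r^2$, the pair $(s,z_2)$ has changed by $2\pi\varepsilon(\Phi_s,\Phi_2)+o(\varepsilon)$, where, by (6),

$$\Phi_s=2s\operatorname{Re}\mu_1+2\operatorname{Re}\big[(as-4\bar g_2)z_2\big],\qquad\Phi_2=F_2-2iz_2\operatorname{Im}F_1/r.\tag{9}$$

*Step 3: the parameters.* Consider the polynomial

$$\Pi(s)=(4\bar\kappa-as)(\kappa+cs).$$

Its linear coefficient has imaginary part $-\Delta\ne0$, so $\Pi(s_*)$ is not real for some $s_*>0$. We can thus choose $\omega\in\mathbb C$ with $\operatorname{Re}\omega<0$ such that $P(s)=\operatorname{Re}[\omega\Pi(s)]$ is positive at $s_*$.

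Since $P(0)=4|\kappa|^2\operatorname{Re}\omega<0$, in case (i) we may take $0<s_1<s_2$ with $P(s_1)<0<P(s_2)$. In case (ii), (4) and $\Delta\ne0$ give $c\ne0$, and $P$ has leading coefficient $|c|^2\operatorname{Re}\omega<0$. There we instead take $0<s_1<s_2$ with $P(s_1)>0>P(s_2)$.

For $h>0$ set $\mu_1=-h^2$ and $\mu_2=1/(h\omega)$. Replace $z_2$ by the coordinate $\zeta$ defined by

$$z_2=h\omega(\zeta-\kappa-cs),$$

and consider the region $s_1\le s\le s_2$, $|\zeta|\le\rho$. As $h\to0$, $g_2\to\kappa$ uniformly on this region. In the new coordinates (9) becomes

$$\Phi_s=2h\big[P(s)+O(\rho)+o(1)\big],\qquad\Phi_\zeta=\frac{\zeta+o(1)}{h\omega}.$$

Fix first $\rho$ and then $h$ sufficiently small. Then $\Phi_s$ has the sign of $P$ at $s=s_1$ and $s=s_2$, and $\operatorname{Re}(\bar\zeta\Phi_\zeta)<0$ on $|\zeta|=\rho$.

*Step 4: the return map.* Let

$$\mathcal B=\{s_1\le s\le s_2,\ |\zeta|\le\rho,\ |z_0|\le\sqrt\varepsilon\}.$$

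In case (ii), the continuous field $(\Phi_s,\Phi_\zeta)$ points strictly inward. For small $\varepsilon$, every solution starting in $\mathcal B$ therefore returns to $\mathcal B$ after each revolution. Such solutions stay in a compact set on which $|z_1|^2\ge s_1/2$ and $\arg z_1$ increases at a positive rate. So do the solutions from the open set of states lying just before the interior of $\mathcal B$.

If $\gamma>0$, the return map is continuous, and Brouwer's theorem gives a periodic solution. In case (i), apply Brouwer's theorem after reversing the sign of the displacement in $s$. The modified map sends $\mathcal B$ into itself and has the same fixed points.

If $\gamma=0$, keep the game fixed and let the noise tend to zero. By the convergence theorem for upper semicontinuous convex valued inclusions (Aubin and Cellina, 1984), a subsequence of the periodic solutions converges to a periodic solution of (2). It is nonconstant because $z_1$ winds once around zero. ■

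Some restriction on the number of strategies is needed.

**PROPOSITION 3.** *Let $Q$ be the replicator operator and let $\alpha,\gamma>0$.*

*(i) If $n=3$, then (2) has no nonconstant periodic solution for any negative definite game and any admissible $v$.*

*(ii) If $n=4$, there is an admissible $v$ for which some negative definite game has such a solution, and some negative definite game has a linearly unstable rest point.*

*Proof.* (i) Periodic solutions are interior, since $b$ is. Multiply the vector field by the usual Dulac function $1/\prod x_i$. The divergence of the product, multiplied by $\prod x_i$, is

$$\operatorname{tr}(QA)+\frac\alpha\gamma\operatorname{tr}(Q_BA)+\alpha\Big(1-\sum_i\frac{b_i}{x_i}\Big).$$

All three terms are negative, so the Bendixson–Dulac criterion applies.

(ii) Let $x^*$ be the barycenter, take an interior $b^*\ne x^*$, and put $u_i^*=\alpha(1-b_i^*/x_i^*)$. If $Ax^*=u^*$ and $B_\gamma(u^*)=b^*$, then $x^*$ is a rest point. We can write (2) as $\dot x=Q(x)(Ax+\alpha b/x)$, with componentwise division. Its Jacobian on $\mathbb R^4_0$ is then $RA-Z$, where

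$$R=Q(x^*)+\frac\alpha\gamma Q_B,\qquad Z=\alpha Q(x^*)\operatorname{diag}\big(b_i^*/x_i^{*2}\big).$$

The map $Z$ has positive trace, and it is not scalar because $b^*\ne x^*$. Take a vector $f_3$ that is not an eigenvector, and a linear functional $\ell$ with $\ell(f_3)=1$ and $\ell(Zf_3)>\operatorname{tr}Z$. Let $f_1,f_2$ span $\ker\ell$. In this basis $Z_{11}+Z_{22}<0<Z_{33}$.

A small multiple of the entropy plus a concave quadratic can be given any gradient and any negative definite Hessian at $b^*$. We may therefore choose $v$ so that $B_\gamma(u^*)=b^*$ and $R=k\sum f_if_i^{\mathsf T}$ for some large $k$.

Let $\Omega f_1=f_2$, $\Omega f_2=-f_1$ and $\Omega f_3=0$, and set $A=R^{-1}(\lambda\Omega-\sigma I)$ on $\mathbb R^4_0$. This game is negative definite for every $\sigma>0$, and the Jacobian is $\lambda\Omega-Z-\sigma I$. For large $\lambda$, the matrix $\lambda\Omega-Z$ has a negative eigenvalue near $-Z_{33}$, and a nonreal pair with real part $\sigma_0>0$ near $-(Z_{11}+Z_{22})/2$. The rest point is thus unstable for $0<\sigma<\sigma_0$. At $\sigma_0$ the pair crosses the imaginary axis transversally, and Hopf's theorem supplies a periodic solution for some $\sigma>0$. ■

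The cycles constructed in Proposition 2 lie close to the ESS. To see that the failure can also be large, consider Rock-Scissors-Paper on a circle of $n$ strategies, each of which beats its predecessor:

$$(Ax)_i=x_{i-1}-x_{i+1}-\sigma x_i\qquad(i \bmod n).\tag{10}$$

The game is zero sum for $\sigma=0$, and the uniform state is an ESS for $\sigma>0$. Let

$$J(x)=\sum x_i^2+2p(x),\qquad p(x)=\sum x_ix_{i+1}.$$

Then $J$ is the probability that two randomly drawn agents use equal or adjacent strategies. It is $3/n$ at the uniform state, and it exceeds $4/5$ whenever some strategy has a share of nine tenths.

**PROPOSITION 4.** *For every $\delta\in(0,1/20)$ there is a $\theta>0$ with the following property. Suppose that $n\ge1/\theta$, $0<\alpha\le\theta$, $0\le\sigma\le\theta\alpha$, and $\eta\le\theta$ in (1). In game (10), with the replicator operator, every solution of (2) with $J(x(0))\ge4/5$ fails to converge and satisfies*

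$$\liminf_{t\to\infty}J(x(t))\ge1-\delta.$$

*Proof.* Put $L=1/(2\theta)$, and choose $\theta<1/2$ so small that $28\theta+6400/\log L\le\delta$. The dynamic is

$$\dot x_i=x_{i-1}x_i-x_ix_{i+1}+r_i,\qquad r_i=\sigma x_i\Big(\sum_jx_j^2-x_i\Big)+\alpha(b_i-x_i).$$

The positive parts of the $r_i$ satisfy $\sum r_i^+\le2\alpha$.

*Step 1: $p$ is small on average.* On an interval $[t_0,t_0+L]$, define

$$F_i=\int x_ix_{i+1},\qquad X_i=\int x_i,\qquad c_i=x_i(t_0)+\int r_i^+.$$

Then $\sum X_i=L$ and $\sum c_i\le2$. Integrating the equations for the strategies $i+1,\dots,j$ and summing gives $F_j-F_i\le2$. Since $\min F_i\le\min X_i\le L/n\le1$, every $F_j$ is at most 3.

Also $x_{i+1}(t)\le c_{i+1}+\int_{t_0}^tx_ix_{i+1}$, so Gronwall's inequality gives $F_i\le c_{i+1}e^{X_i}$. At most $2L/\log L$ indices have $X_i>\frac12\log L$. Using the first bound for these and the second for the rest,

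$$\int_{t_0}^{t_0+L}p\,dt\le\frac{6L}{\log L}+2\sqrt L\le\frac{8L}{\log L}.\tag{11}$$

*Step 2: best responses raise $J$.* Put $y_i=x_{i-1}+x_i+x_{i+1}$, so that $J=x\cdot y$ and $\dot J=2y\cdot\dot x$. The sum $\sum y_ix_i(x_{i-1}-x_{i+1})$ telescopes to zero. (This is a known conservation law of the Volterra lattice; see Kac and van Moerbeke, 1975.) Hence

$$\dot J\ge2\alpha(b\cdot y-J)-2\sigma.$$

We claim that whenever $J\ge3/4$,

$$b\cdot y-J\ge\tfrac14(1-J)-100p-6\eta.\tag{12}$$

If $p>1/80$, the right side is below $-1$ and there is nothing to prove. Otherwise the largest share $m=x_i$ is at least $J-2p\ge29/40$. Strategy $i+1$ earns at least $2m-1$, and every other strategy earns at most $1-m$. The gap exceeds $1/6$, so (1) gives $b_{i+1}\ge1-6\eta$. Hence $b\cdot y\ge m-6\eta$.

Moreover $J\le m^2+(1-m)^2+2p$, so

$$m-J\ge(2m-1)(1-m)-2p\ge\tfrac13(1-m)-2p.$$

Substituting $1-m=(1-J)-(m-J)$ gives $m-J\ge\frac14(1-J)-\frac32p$. This proves (12).

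*Step 3.* As long as $J\ge3/4$, we now have

$$\frac d{dt}(1-J)\le-\frac\alpha2(1-J)+200\alpha p+14\alpha\theta.$$

Integrate, using (11) on consecutive intervals of length $L$ and the bound $1-e^{-\alpha L/2}\ge\alpha L/4$. This gives

$$1-J(x(t))\le\tfrac15e^{-\alpha t/2}+28\theta+\frac{6400}{\log L}\le\tfrac15e^{-\alpha t/2}+\delta.$$

The right side is below $1/4$, so the estimate holds for all time.

If $x(t)$ converged, (11) would give $p<1/80$ eventually, and the leading strategy $i$ would eventually be fixed. The bounds in Step 2 would then give $\dot x_{i+1}\ge\alpha(1-6\eta)$ for all large $t$, which is impossible. ■

The two rules divide the work between them. Best response supplies a few users of the strategy that beats the current leader, and imitation then moves most of the population to it. The agents left behind are gradually returned to the front by best response.

## 5. CONCLUSION

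Part of the agreement found by Hopkins (1999) survives mixing. With exact best responses, a fully mixed ESS remains locally stable for every *PDA* dynamic and every weight. Global convergence does not survive, and with five or more strategies no choice of admissible perturbations restores it. Nor is the dependence on the weight monotone. In suitable games (10), the population converges from all interior states when $\alpha=0$ and when $\alpha>1$, but not for some weights in between.

Some questions remain. We have not determined whether the replicator dynamic mixed with exact best responses can cycle in a negative definite game with fewer than five strategies, or whether logit responses allow this with four. The constants in Proposition 4 are very crude, and it would be useful to know the smallest $n$ for which game (10) fails to converge.
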